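\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eagle}{\textsc{EAGLE}}
\DeclareMathOperator{\col}{col}

\title{Residual Squaring Explains the Convergence of EAGLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\eagle\ is a matrix-completion iteration that Lutz, Gangrade, Daneshmand and Saligrama extracted from trained linear transformers. Their main theorem says that it computes the Nystr\"om estimate to accuracy $\varepsilon$ in $O(\log\kappa+\log\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number of the data. We give a short, self-contained proof. The matrix that propagates the error is \emph{exactly} the classical Newton--Schulz residual, and one cubic identity shows that each step replaces this residual by at most its square. After $\ell$ steps the error bound has therefore shrunk by the factor $(1-\kappa^{-2})^{2^\ell-1}$, for arbitrary inputs, including noisy and rank-deficient ones. The proof has no burn-in phase and does not track the condition numbers of the iterates. The same argument gives their distributed guarantee.
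\end{abstract}

\section{Introduction}

A transformer trained on a numerical task can sometimes be read as an explicit algorithm. \citet{lutz2025} obtain such an algorithm, \eagle, for filling in a hidden block of a matrix. They prove that it converges at a second-order rate, with a number of iterations that is logarithmic in the condition number.

Their proof takes seven lemmas and follows the condition number of the iterates. It shows that the update preserves the order of the eigenvalues, and derives a rational recurrence for the ratio of the two extreme ones. It estimates this recurrence once for a linear phase and again for a quadratic phase. Finally, it joins the phases and converts the result into an error bound. We ask:
\begin{center}
\textit{Can one inequality, valid from the first step, account for both $\log\kappa$ and $\log\log(1/\varepsilon)$?}
\end{center}

\textbf{Following the Residual:} It can, if we study the matrix $R_\ell$ that propagates the error at step $\ell$. This matrix obeys a recursion of its own,
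\[
R_{\ell+1}=\tfrac34R_\ell^2+\tfrac14R_\ell^3\preceq R_\ell^2 .
\]
Its relevant eigenvalues start in $[0,q]$, where $q=1-\kappa^{-2}$. Successive steps thus contribute factors of at most $q,q^2,q^4,\dots$, and multiplying these proves the theorem.

\textbf{Summary of Contributions.}
\begin{itemize}[wide,nosep]
\item \textit{A one-phase proof:} We derive the main theorem of \citet{lutz2025}, with an explicit error bound at every step, from a conserved quantity and the recursion above. Both are proved directly from the update rule.
\item \textit{The same proof across machines:} Averaging the residual bound gives their distributed theorem, with no normalization of the local data.
\end{itemize}

\section{Related Work}

\textit{Second-order methods in transformers.} The closest work is \citet{lutz2025}, which contains the only earlier proof of the theorem that we know. The algorithm, both convergence theorems and the diversity index are theirs. Our Lemma~\ref{lem:conserved} is their telescoping identity, recast as a conservation law. The update goes back to the GD$^{++}$ rule of \citet{vonoswald2023}. \citet[Theorem~5.1]{vladymyrov2024} show that \emph{some} choice of its step sizes attains the same iteration complexity, whereas the theorem here concerns a prescribed choice.

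\textit{Newton--Schulz residuals.} The map $Y\mapsto\frac12(3I-YY^\top)Y$ is a classical orthogonalization method \citep{kovarik1970,bjorck1971}. Analyzing such iterations through a residual like $I-YY^\top$, and the squaring bound that results, are also classical \citep{kenney1991,higham2008}. \citet[Theorem~2]{kim2026} give a recent version for matrices of any rank. We claim no novelty for this idea, and we prove the form we need in Lemma~\ref{lem:residual}. \citet{lutz2025} note that one block of \eagle, once normalized, follows the Newton--Schulz map, but they do not use the residual recursion. Our contribution is to observe that this residual is also the error multiplier of \eagle, which makes the analysis of condition numbers unnecessary.

\textit{Distributed projection methods.} Rates governed by an average of projectors, as in Theorem~\ref{thm:distributed}, are familiar from block Cimmino and related solvers \citep{azizan2017}.

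\section{Method}

We fix notation, then recall the task and the iteration. Throughout, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\col(\cdot)$ is the column space, $\log$ is the natural logarithm, and $0^0=1$.

\textbf{Block Completion.} Let
\[
X=\begin{bmatrix}A&C\\B&D\end{bmatrix}\in\R^{(d+d')\times(n+n')},\qquad 0\neq A\in\R^{d\times n},
\]
where $D$ is hidden. Write $P=AA^\dagger$ for the orthogonal projector onto $\col(A)$, and $\kappa=\kappa(A)$ for the ratio of the largest to the smallest nonzero singular value of $A$. The Nystr\"om parameter\footnote{This is printed as $BA(AA^\top)^\dagger$ in \citet{lutz2025}. The dimensions require the transpose.} and the Nystr\"om estimate are
\[
W_*=BA^\top(AA^\top)^\dagger=BA^\dagger,\qquad \hat D_*=W_*C .
\]
Since $A^\dagger AA^\top=A^\top$ and $A^\dagger AA^\dagger=A^\dagger$, we have
\begin{equation}\label{eq:normal}
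(B-W_*A)A^\top=0,\qquad W_*P=W_* .
\end{equation}

\textbf{Unconstrained iteration.} We use the setting of the original theorem, which in its notation is $\eta=1/3$, $\gamma=1$, $S=I_n$ and $M=1$. Starting from $(A_0,B_0,C_0,D_0)=(A,B,C,0)$, \eagle\ sets $\rho_\ell=\|A_\ell\|_2^{-2}$ and computes
\begin{align}
A_{\ell+1}&=A_\ell\bigl(I-\tfrac13\rho_\ell A_\ell^\top A_\ell\bigr),&
B_{\ell+1}&=B_\ell\bigl(I-\tfrac13\rho_\ell A_\ell^\top A_\ell\bigr),\label{eq:AB}\\
C_{\ell+1}&=C_\ell-\rho_\ell A_\ell A_\ell^\top C_\ell,&
D_{\ell+1}&=D_\ell+\rho_\ell B_\ell A_\ell^\top C_\ell.\label{eq:CD}
\end{align}

\textbf{Distributed iteration.} Here $A=[A^1\cdots A^M]$ and $B=[B^1\cdots B^M]$, with every $A^\mu\ne0$. Machine $\mu$ runs \eqref{eq:AB} on $(A^\mu,B^\mu)$, using $\rho_\ell^\mu=\|A_\ell^\mu\|_2^{-2}$. The shared blocks receive the average increment:
\begin{equation}\label{eq:CDdist}
C_{\ell+1}=C_\ell-\frac1M\sum_\mu\rho^\mu_\ell A^\mu_\ell (A_\ell^{\mu})^\top C_\ell,\qquad
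D_{\ell+1}=D_\ell+\frac1M\sum_\mu\rho^\mu_\ell B^\mu_\ell (A_\ell^{\mu})^\top C_\ell .
\end{equation}

\section{Convergence of \eagle}

This section states the guarantees, and \S\ref{app:theory} proves them in full. For a target accuracy $\varepsilon>0$, put
\[
\Lambda:=\log\max\bigl\{e,\ \|W_*\|_2\|C\|_F/\varepsilon\bigr\}.
\]

\subsection{Unconstrained (centralized) setting}

\begin{theorem}\label{thm:central}
For any $X$ with $A\neq0$ and every $\ell\ge0$, the iteration \eqref{eq:AB}--\eqref{eq:CD} satisfies
\begin{equation}\label{eq:main}
\|D_\ell-\hat D_*\|_F\le(1-\kappa^{-2})^{2^\ell-1}\,\|W_*\|_2\|C\|_F .
\end{equation}
In particular, $\|D_\ell-\hat D_*\|_F\le\varepsilon$ for all $\ell\ge L$, where
\[
L:=\lceil\log_2(1+\kappa^2\Lambda)\rceil\le 2+2\log_2\kappa+\log_2\Lambda .
\]
\end{theorem}

Because $\|W_*\|_2\le\sqrt{d'}\|W_*\|_F$, this gives
\[
L=O\bigl(\log\kappa+\log\log(\varepsilon^{-1}\sqrt{d'}\|W_*\|_F\|C\|_F)\bigr),
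\]
with the usual convention that logarithms inside $O(\cdot)$ are at least one. This is Theorem~1 of \citet{lutz2025}.

\emph{Mechanism.} The sum $D_\ell+W_*C_\ell$ never changes, so the error is $W_*C_\ell$. Step $\ell$ multiplies $C_\ell$ by the residual $I-\rho_\ell A_\ell A_\ell^\top$, whose norm on $\col(A)$ is at most $(1-\kappa^{-2})^{2^\ell}$.

\textbf{Take-away.} For gradient descent on $\frac12\|WA-B\|_F^2$, started at zero with step size $\|A\|_2^{-2}$, the standard bound after $t$ steps is \eqref{eq:main} with exponent $t$. So $\ell$ steps of \eagle\ carry the guarantee of $2^\ell-1$ gradient steps. The two terms in the iteration complexity come from taking the logarithm of the gradient descent count $\kappa^2\Lambda$.

\subsection{Distributed setting}

\begin{definition}[Diversity index; \citealp{lutz2025}]
Let $P^\mu$ be the orthogonal projector onto $\col(A^\mu)$, and set
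\[
\alpha:=\min_{v\in\col(A),\ \|v\|_2=1}\ \frac1M\sum_\mu\|P^\mu v\|_2^2\in(0,1].
\]
\end{definition}

As in the original analysis, the data are \emph{noiseless}: $[B\ \ D]=W_*[A\ \ C]$ and $\col(C)\subseteq\col(A)$. When $A$ has full row rank, the inclusion is automatic and the minimum above runs over all unit vectors.

\begin{theorem}\label{thm:distributed}
Let $\kappa_{\max}=\max_\mu\kappa(A^\mu)$ and $q=1-\kappa_{\max}^{-2}$. On noiseless data, the distributed iteration satisfies
\begin{equation}\label{eq:dist}
\|D_\ell-D\|_F\le\|W_*\|_2\|C\|_F\prod_{j=0}^{\ell-1}\bigl(1-\alpha+\alpha q^{2^j}\bigr).
\end{equation}
In particular, $\|D_\ell-D\|_F\le\varepsilon$ for all $\ell\ge\lceil2\log_2\kappa_{\max}\rceil+\lceil2\Lambda/\alpha\rceil$.
\end{theorem}

\emph{Mechanism.} The multiplier of $C_\ell$ is now the average of the local residuals, and each of these obeys the centralized bound.

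\textbf{Take-away.} This recovers the $O(\log\kappa_{\max}+\alpha^{-1}\Lambda)$ complexity proved for Theorem~2 of \citet{lutz2025}, without their normalization $\|A^\mu\|_2=1$. At $\alpha=1$, the product in \eqref{eq:dist} is the second-order factor $q^{2^\ell-1}$.

\section{Conclusions}

\eagle\ multiplies its error by a Newton--Schulz residual at every step. Following that residual proves both convergence theorems with one polynomial identity.

\textit{Limitations.} Like the original theorems, ours assume exact arithmetic and exact values of $\rho_\ell$, and do not cover the sketched variant of \eagle.

\appendix

\section{Theoretical Analyses}\label{app:theory}

\subsection{Analysis of the Centralized Iteration}

\textbf{\emph{The Residual.}} Define $R_\ell:=I-\rho_\ell A_\ell A_\ell^\top$. This matrix is symmetric, and by the choice of $\rho_\ell$ its spectrum lies in $[0,1]$ and contains $0$. The updates of $A_\ell$ and $C_\ell$ read
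\begin{equation}\label{eq:R}
A_{\ell+1}=\tfrac13(2I+R_\ell)A_\ell,\qquad C_{\ell+1}=R_\ell C_\ell .
\end{equation}
Since $2I+R_\ell$ is invertible, $A_\ell$ never vanishes, and the iteration is well defined.

\medskip
\noindent\textbf{\emph{A Conserved Quantity.}} We first express the error through $C_\ell$.

\begin{lemma}\label{lem:conserved}
For all $\ell$, $\hat D_*-D_\ell=W_*C_\ell$.
\end{lemma}
\begin{proof}
Let $F=B-W_*A$. By \eqref{eq:normal}, $FA^\top=0$, so by \eqref{eq:R}, $FA_\ell^\top=0$ for every $\ell$. The common right factor in \eqref{eq:AB} therefore fixes $F$, and $B_\ell=W_*A_\ell+F$ by induction. Hence $B_\ell A_\ell^\top=W_*A_\ell A_\ell^\top$, and \eqref{eq:CD} shows that $D_\ell+W_*C_\ell$ is constant. Its initial value is $\hat D_*$.
\end{proof}

\noindent\textbf{\emph{Squaring the Residual.}} Let $f(x)=x^2(3+x)/4$. Note that $0\le f(x)\le x^2$ on $[0,1]$.

\begin{lemma}\label{lem:residual}
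For all $\ell$, $R_{\ell+1}=f(R_\ell)$. Consequently, $R_\ell$ commutes with $P$, and $\|PR_\ell\|_2\le(1-\kappa^{-2})^{2^\ell}$.
\end{lemma}
\begin{proof}
By \eqref{eq:R} and the identity $(2+x)^2(1-x)=4-3x^2-x^3$,
\[
\tfrac94\rho_\ell A_{\ell+1}A_{\ell+1}^\top=\tfrac14(2I+R_\ell)(I-R_\ell)(2I+R_\ell)=I-f(R_\ell).
\]
The spectrum of $f(R_\ell)$ lies in $[0,1]$ and contains $0$, so the right side has norm one. Thus $\frac94\rho_\ell=\rho_{\ell+1}$, and the display says that $R_{\ell+1}=f(R_\ell)$.

It follows that $R_\ell$ is a polynomial in $AA^\top$, and so commutes with $P$. On $\col(A)$, the eigenvalues of $R_0$ lie in $[0,1-\kappa^{-2}]$, and each step replaces an eigenvalue $x$ by $f(x)\in[0,x^2]$.
\end{proof}

\noindent\textbf{\emph{Multiplying the Factors.}}

\begin{proof}[Proof of Theorem~\ref{thm:central}]
Let $q=1-\kappa^{-2}$. By \eqref{eq:R} and Lemma~\ref{lem:residual}, $PC_{j+1}=(PR_j)(PC_j)$ with $\|PR_j\|_2\le q^{2^j}$. Lemma~\ref{lem:conserved} and $W_*=W_*P$ then give
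\[
\|\hat D_*-D_\ell\|_F=\|W_*PC_\ell\|_F\le\|W_*\|_2\|C\|_F\prod_{j=0}^{\ell-1}q^{2^j}=q^{2^\ell-1}\|W_*\|_2\|C\|_F .
\]
For $\ell\ge L$ we have $q^{2^\ell-1}\le e^{-(2^\ell-1)/\kappa^2}\le e^{-\Lambda}$, so the error is at most $\varepsilon$.
\end{proof}

\noindent\textbf{\emph{Comment on Constants.}} The proof above is complete, and a small example shows that it loses little. For $\kappa>1$, take $A=\operatorname{diag}(1,\kappa^{-1})$, $B=(0,\kappa^{-1})$ and $C=(0,1)^\top$, so that $W_*=(0,1)$. By the two lemmas, the error at step $\ell$ is exactly $\prod_{j<\ell}r_j$, where $r_0=q=1-\kappa^{-2}$ and $r_{j+1}=f(r_j)$. The AM--GM inequality gives $(3+x)/4\ge x^{1/4}$, and hence $r_j\ge q^{(9/4)^j}$. Since $\sum_{j<\ell}(9/4)^j\le(9/4)^\ell$ and $\log(1/q)\le1/(\kappa^2-1)$, an error of at most $\varepsilon<1$ requires
\[
\ell\ge\log_{9/4}\bigl((\kappa^2-1)\log(1/\varepsilon)\bigr).
\]
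Our $L$ is thus asymptotically within a factor $\log_2(9/4)<1.17$ of the worst-case iteration count.

The appendix of \citet{lutz2025} reports the leading term $\frac65\log\kappa$, which this example rules out. Their contraction factor equals $e^{-5/9}$ at $\eta=1/3$, but is used as $e^{-5/3}$. Correcting this leaves their theorem intact and gives $\frac{18}5\log\kappa$, compared with $2\log_2\kappa<2.89\log\kappa$ here.

\subsection{Analysis of the Distributed Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:distributed}]
The relation $B^\mu_\ell=W_*A^\mu_\ell$ holds at $\ell=0$ and is preserved by \eqref{eq:AB}. So \eqref{eq:CDdist} conserves $D_\ell+W_*C_\ell$, whose initial value is $D$. Writing $R_\ell^\mu=I-\rho^\mu_\ell A^\mu_\ell(A^\mu_\ell)^\top$, we obtain
\[
D-D_\ell=W_*C_\ell,\qquad C_{\ell+1}=\bar R_\ell C_\ell,\qquad\text{where }\bar R_\ell:=\frac1M\sum_\mu R^\mu_\ell .
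\]
By \eqref{eq:AB}, the columns of every $A_\ell^\mu$ lie in $\col(A)$. Hence $\bar R_\ell$ maps $\col(A)$ into itself, and the columns of $C_\ell$ stay in this subspace.

Lemma~\ref{lem:residual} uses only the update of $A_\ell$, so it applies on each machine. Together with $0\preceq R_\ell^\mu\preceq I$, it gives
\[
0\preceq R^\mu_\ell\preceq(I-P^\mu)+q^{2^\ell}P^\mu .
\]
Averaging over $\mu$, every unit vector $v\in\col(A)$ satisfies $0\le v^\top\bar R_\ell v\le1-\alpha(1-q^{2^\ell})$. As $\bar R_\ell$ is symmetric, this bounds its norm on $\col(A)$, and \eqref{eq:dist} follows.

Every factor in \eqref{eq:dist} is at most one. For $j\ge2\log_2\kappa_{\max}$ we have $q^{2^j}\le e^{-1}<\frac12$, so the $j$th factor is at most $1-\alpha/2\le e^{-\alpha/2}$. The product of $\lceil2\Lambda/\alpha\rceil$ such factors is at most $e^{-\Lambda}$, which gives error at most $\varepsilon$.
\end{proof}

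\end{document}
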